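# Optimal local-depth bounds on landscape fluctuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The landscape fluctuation $\sigma$ of a parametrized quantum circuit is the normalized standard deviation of its cost, and is used to predict learnability before training. Zhang, Zhu and Wang proved that $\sigma\ge 2^{-r\chi\beta}\|\boldsymbol\lambda\|_2/\|\boldsymbol\lambda\|_1$ for $r$-local Hamiltonians and circuits of independent local 2-designs with local depth $\chi$ and block size $\beta$. In this work, we improve the constant, the hypotheses and the conclusion of their theorem. First, we determine the best possible constant exactly, for every $r$, $\chi$ and $\beta$. Second, we prove a bound, again with optimal constant, for blocks drawn from arbitrary compact groups, parameters shared across a layer, and arbitrary input states. Third, under the original hypotheses, we prove that the cost of an extensive bounded-degree Hamiltonian is asymptotically Gaussian up to logarithmic local depth, even when causal cones cover the whole system. The lower bound therefore holds at typical parameter points. None of the results assumes a particular geometry.

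## 1 Introduction

Variational quantum algorithms tune a parametrized quantum circuit (PQC) to minimize a measured cost [1]. This works only if the cost varies appreciably over the parameter space, which fails on the barren plateaus of deep random circuits [2]. Zhang, Zhu and Wang [3] proposed to predict learnability by comparing the size of this variation with a reference value. Since their test compares a ratio with one, it depends on constants as well as on scaling. Their explanation of the test also assumes that the cost has a Gaussian-like distribution.

Existing theory meets these needs only in part. Variance lower bounds for independent local 2-designs go back to Refs. [4, 5]. Zhang, Liu and Zhang [6] identified the local depth as the relevant parameter, and the main theorem of Ref. [3] adapts their path argument. For two-qubit blocks, Napp's random-walk bound [7] has a better constant, and Angrisani et al. [8] obtained a better rate for one-body terms as a function of the conventional depth. Without local 2-designs, results are known for independent Pauli rotations [9] and for circuits deep enough to form a design on a group [10, 11]. Shared parameters have been treated for special circuits [12] and on small parameter patches [13], and entangled inputs for shallow one-dimensional circuits [14]. Gaussian limits are known for globally random unitaries [15] and for circuits with small causal cones [16, 17]. Circuits of finite local depth need not belong to either class.

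In this work, we find the optimal form of the theorem of Ref. [3]. The best constant is an explicit algebraic number, and tree-shaped circuits are extremal (Theorem 1). We then replace path counting by a dimension count, which needs neither 2-design blocks nor independence within a layer (Theorem 2). Finally, we prove the Gaussian-like condition for locally scrambled circuits, in a range of local depth that is optimal up to a constant factor (Theorem 3).

## 2 Basic setup

Let $H=\sum_j\lambda_jh_j$ act on $N$ qubits, where the $h_j$ are distinct non-identity Pauli strings and the $\lambda_j$ are real. We write $s(\cdot)$ for the support and call $H$ $r$-local if $|s(h_j)|\le r$ for all $j$. For a random circuit $\mathbf U$ and an input state $\rho$, set $\langle O\rangle=\operatorname{tr}(\mathbf U\rho\mathbf U^\dagger O)$. The cost and the landscape fluctuation are

$$C=\langle H\rangle,\qquad \sigma=\frac{\sqrt{\operatorname{Var}[C]}}{\|\boldsymbol\lambda\|_1}.$$

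We call a circuit *locally scrambled* if it is a product of independent blocks, each a unitary 2-design on its support, its input is $|0\rangle^{\otimes N}$, and every qubit of $s(H)$ meets a block. Each block acts on at most $\beta\ge2$ qubits, and each qubit meets at most $\chi\ge1$ blocks. The conventional depth is unrestricted. In this setting, Theorem 1 of Ref. [3] states that

$$\sigma\ge 2^{-r\chi\beta}\,\frac{\|\boldsymbol\lambda\|_2}{\|\boldsymbol\lambda\|_1}.\tag{1}$$

Throughout, we write $a=3/(4^\beta-1)$.

## 3 Landscape fluctuation

### 3.1 The optimal constant

Define polynomials in $y$ by

$$p_0(y)=1,\qquad p_k(y)=a\left[(1+p_{k-1}(y))(1+y)^{\beta-1}-1\right].\tag{2}$$

The equation $p_{\chi-1}(y)=y$ has a unique solution $y_*\in[0,1]$. Set

$$\kappa=\frac{p_\chi(y_*)}{3}=\frac{(1+y_*)^\beta-1}{4^\beta-1}.\tag{3}$$

**Theorem 1.** *For every locally scrambled circuit and every $r$-local Hamiltonian,*

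$$\operatorname{Var}[C]\ge\sum_j\lambda_j^2\,\kappa^{|s(h_j)|},\qquad\text{and hence}\qquad \sigma\ge\kappa^{r/2}\,\frac{\|\boldsymbol\lambda\|_2}{\|\boldsymbol\lambda\|_1}.\tag{4}$$

*For every $H$, the first bound equals the infimum of $\operatorname{Var}[C]$ over such circuits, with the number of qubits unrestricted. In particular, $\kappa^{r/2}$ is the best possible constant for every $(r,\chi,\beta)$. Moreover,*

$$\kappa\ge\frac\beta3a^\chi>4^{-\chi\beta},\qquad \lim_{\chi\to\infty}\frac{\kappa}{a^\chi}=\frac{\beta(1-a)}{3(1-\beta a)}.\tag{5}$$

The proof is in Appendix B. It passes through a stronger bound that depends on the architecture and is computed in one sweep over the blocks. The rate $a$ per block is already implicit in the path arguments of Refs. [3, 6]. Theorem 1 shows that this rate cannot be improved and supplies the exact constant.

### 3.2 General gates, shared parameters and general inputs

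Partition the qubits into *colors*, for example sublattices. Giving each qubit its own color describes circuits without sharing.

A *rotation layer* $R$ draws an independent Haar-random $u_c\in\mathrm{SU}(2)$ for each color $c$ and applies it to every qubit of that color. A *stage* $L_t$ is a Haar-random element of an arbitrary closed subgroup $G_t\subseteq\mathrm U(2^N)$. We consider circuits

$$\mathbf U=R_JL_JR_{J-1}\cdots R_1L_1R_0\tag{6}$$

with independent factors and an arbitrary input $\rho$.

A color is *idle* in stage $t$ if $G_t$ commutes with every operator on its qubits, and *active* otherwise. Its *orbit dimension* is the complex dimension of the following space of operator tuples:

$$E_{t,c}=\operatorname{span}\left\{(L^\dagger P_qL)_{q\in c}:\ L\in G_t,\ P\in\{X,Y,Z\}\right\}.\tag{7}$$

For a one-qubit color and a stage acting on at most $\beta$ qubits, this dimension is at most $4^\beta-1$.

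The *profile* of a Pauli string $h$ is the vector $m=(|s(h)\cap c|)_c$, and $|m|=\sum_cm_c$. A profile $m'\ne m$ *hides* $m$ if $m'\ge m$ entrywise and $m'_c\ge2$ wherever $m'_c>m_c$. A profile of a term of $H$ is *exposed* if no profile of another term hides it. Profiles of maximal weight are always exposed. If no term acts on two qubits of the same color, all profiles are exposed.

Let $H_m$ be the component of $H$ that has spin $m_c$ under rotations of color $c$, for every $c$. We compare $C$ with the cost of a single rotation layer:

$$C_{\rm rot}=\operatorname{tr}(R\rho R^\dagger H),\qquad v_m=\mathbb E_R\left|\operatorname{tr}(R\rho R^\dagger H_m)\right|^2.$$

**Theorem 2.** *In the circuit (6), suppose that each color is active in at most $\chi$ stages and that all orbit dimensions are at most an integer $d\ge9$. Then, for every input state and every $H$,*

$$\operatorname{Var}[C]\ge\sum_{m\ \mathrm{exposed}}(3/d)^{\chi|m|}\,v_m.\tag{8}$$

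*In particular, if $H$ is $r$-local and no term acts on two qubits of the same color, then*

$$\operatorname{Var}[C]\ge(3/d)^{r\chi}\operatorname{Var}[C_{\rm rot}].\tag{9}$$

*For $d=4^\beta-1$, equality is attained for every $r$ and $\chi$. If all rotation layers except $R_J$ are omitted, both bounds hold with $1/d$ in place of $3/d$.*

The proof is in Appendix C.

For the input $|0\rangle^{\otimes N}$, the function $C_{\rm rot}$ is the product-state energy, a polynomial in one Bloch vector per color. Suppose that no term repeats a color, and let $\bar{\boldsymbol\lambda}$ be the coefficient vector of this polynomial. It is obtained by adding up the $\lambda_j$ of strings that place the same Pauli letters on the same colors. Distinct monomials are orthogonal, and a monomial of degree $k$ has mean square $3^{-k}$. For $d=4^\beta-1$, Eq. (9) thus gives

$$\sigma\ge\left(\frac{a^\chi}{3}\right)^{r/2}\frac{\|\bar{\boldsymbol\lambda}\|_2}{\|\boldsymbol\lambda\|_1}\ge2^{-r\chi\beta}\,\frac{\|\bar{\boldsymbol\lambda}\|_2}{\|\boldsymbol\lambda\|_1}.\tag{10}$$

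This contains Eq. (1) as a special case. With one color per qubit, $\bar{\boldsymbol\lambda}=\boldsymbol\lambda$. Independent 2-designs can be replaced by Haar blocks without changing the variance, and Haar blocks absorb the rotation layers.

### 3.3 The distribution of the cost

A variance bound leaves open whether the fluctuation comes from a rare set of parameters. Our last result excludes this. Let $\operatorname{dist}_W$ be the Wasserstein-1 distance, and put $\eta=\|\boldsymbol\lambda\|_\infty/\|\boldsymbol\lambda\|_2$.

**Theorem 3.** *Consider a locally scrambled circuit and an $r$-local Hamiltonian in which each qubit belongs to at most $\Delta$ terms. Then*

$$\operatorname{dist}_W\!\left(\frac{C}{\sqrt{\operatorname{Var}[C]}},\,\mathcal N(0,1)\right)\le K\chi^2\kappa^{-3r/2}\,\eta^{1/(100\beta)},\tag{11}$$

*where $K$ depends only on $r$, $\beta$ and $\Delta$.*

The proof is in Appendix D.

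Fix $r$, $\beta$ and $\Delta$, and suppose that $\eta=N^{-\Omega(1)}$, as for an extensive Hamiltonian with comparable coefficients. By Eq. (5), there is a constant $c_0>0$ such that the right side of Eq. (11) tends to zero whenever $\chi\le c_0\log N$. In this range, for every fixed $\delta>0$,

$$\Pr\left[\,|C|\ge\delta\,\kappa^{r/2}\|\boldsymbol\lambda\|_2\right]\ge1-\delta-o(1).$$

## 4 Examples

### 4.1 Evolution with local depth

For two-qubit blocks, the local-depth bounds above have the form $\operatorname{Var}[C]\ge x^r\|\boldsymbol\lambda\|_2^2$, with the following values of $x$.

| $\chi$ | Ref. [3] | Ref. [7], Eq. (4) | Optimal value $\kappa$ |
|---|---|---|---|
| 1 | $1/16$ | $1/15$ | $1/5$ |
| 2 | $1/256$ | $1/75$ | $7/135$ |
| 3 | $1/4096$ | $1/375$ | $(353-21\sqrt{281})/120\approx1/123$ |
| large | $16^{-\chi}$ | $\frac13\,5^{-\chi}$ | $\left(\frac89+o(1)\right)5^{-\chi}$ |

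The last row also shows that the rate $2/5$ per layer of Ref. [8] does not extend from conventional depth to local depth.

### 4.2 Gates and parameter sharing

With one color per qubit, Eq. (10) covers blocks drawn from any closed subgroups of $\mathrm U(2^\beta)$ and separated by single-qubit rotations. Examples are Pauli rotations, controlled rotations, matchgates, number-conserving gates and finite groups.

For shared parameters, split the qubits into two colors of equal size. Let each of $\chi$ stages apply one Haar-random two-qubit gate to all pairs of a perfect matching between the colors, with the first color on the first leg. The matchings are arbitrary. Here $d=15$, and the gates absorb the rotation layers. A Heisenberg model with $n_e$ edges between the colors has $C_{\rm rot}=n_e\,\mathbf n_1\cdot\mathbf n_2$ and $\|\boldsymbol\lambda\|_1=3n_e$. Hence

$$\sigma\ge 5^{-\chi}/\sqrt{27}$$

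for any system size and any spatial dimension.

The layout need not be regular. Take a single color, and let each stage apply one Haar-random gate to an arbitrary set of disjoint ordered pairs, with the first stage covering all qubits. Then $d\le15+15+3=33$. Conjugation by a global rotation preserves the law of each stage, so all rotation layers can be moved to the first stage and absorbed there. For a transverse-field Ising model with $n_e$ unit couplings on any graph, $v_2=n_e^2\operatorname{Var}[n_z^2]=4n_e^2/45$. Therefore $\operatorname{Var}[C]\ge\frac4{45}n_e^2\,121^{-\chi}$.

### 4.3 Limits of the hypotheses

*Stages cannot be replaced by fixed gates.* Apply $V=\mathrm{SWAP}\cdot\mathrm{CZ}$ to the pairs $(1,2),(2,3),\dots,(N-1,N)$ in order, with independent single-qubit Haar rotations around each gate. Conjugation by $V$ sends $X_{k+1},Y_{k+1},Z_{k+1}$ to $X_kZ_{k+1},Y_kZ_{k+1},Z_k$. Each step therefore multiplies the mean squared Bloch length by $\frac13+\frac23\cdot\frac13=\frac59$. Thus $\operatorname{Var}[\langle Z_N\rangle]=\frac13(5/9)^{N-1}$, although $\chi=2$.

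*Equation (9) can fail when terms repeat a color.* Give qubit $0$ and each of $n$ pairs $(i,i')$ its own color, and apply one independent Haar gate to each pair. For

$$H=\frac1nZ_0\sum_i(X_iX_{i'}+Y_iY_{i'}+Z_iZ_{i'})$$

and the all-zero input, $\operatorname{Var}[C_{\rm rot}]=1/3$ while $\operatorname{Var}[C]=1/(5n)$. The sum in Eq. (8) therefore cannot run over all spin components.

*The logarithmic range in Theorem 3 has the right order.* Take $n$ disjoint binary trees of random two-qubit Clifford blocks, each of depth $D=\lceil2\log_{5/3}n\rceil$. Let $H$ be the sum of $Z$ on the roots. Then $N=n2^D$ is polynomial in $n$, $\eta=n^{-1/2}$ and $\chi\le\log_2N$. By Eq. (B1) below, the mean squared Bloch length obeys $z_{t+1}=(2z_t+z_t^2)/5\le3z_t/5$. Since each $\langle Z\rangle$ lies in $\{0,\pm1\}$, we have $C=0$ with probability at least $1-1/n$.

## 5 Discussion

Theorem 1 settles what $r$, $\chi$ and $\beta$ alone can guarantee for locally scrambled circuits. Theorem 2 shows that, at fixed orbit dimension, neither restricting the gate group nor sharing parameters within a layer worsens the worst-case rate of decay. Theorem 3 shows that the variance asymptotically determines the whole cost distribution, as assumed in Ref. [3]. These results concern random initialization and do not guarantee that training succeeds.

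Theorem 2 requires independence between stages, so it does not cover a gate that is reused at different times. We have also not optimized the exponent of $\eta$ in Theorem 3.

## Appendix A: Preliminaries

The facts in this appendix are standard [3, 7, 18]. Let $S_T$ swap two copies of the qubits in $T$. For a 2-design $B$ on $s$, with $n=2^{|s|}$,

$$\mathbb E\,B^{\dagger\otimes2}OB^{\otimes2}=\frac{\operatorname{tr}O-\operatorname{tr}(S_sO)/n}{n^2-1}\,I+\frac{\operatorname{tr}(S_sO)-\operatorname{tr}(O)/n}{n^2-1}\,S_s.$$

Since $nS_s=\sum_gg\otimes g$, summed over Pauli strings on $s$, a non-identity string $h$ on $s$ transforms as

$$h\otimes h\ \longmapsto\ \frac1{4^{|s|}-1}\sum_{g\ne I}g\otimes g.\tag{A1}$$

The same average fixes $S_T$ if $T\cap s=\varnothing$ or $s\subseteq T$. Otherwise we say that $S_T$ *branches*. With $u=2^{|s\cap T|}\ge2$ and $v=2^{|s\setminus T|}\ge2$,

$$S_T\ \longmapsto\ \frac{v(u^2-1)}{u^2v^2-1}\,S_{T\cup s}+\frac{u(v^2-1)}{u^2v^2-1}\,S_{T\setminus s}.\tag{A2}$$

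The two coefficients are positive, and their sum is $(u+v)/(uv+1)\le4/5$.

Any average involving at most two copies of each block can be computed with Haar blocks. A single-qubit unitary on output qubit $q$ can then be absorbed into the last block on $q$. Absorbing Pauli operators shows that the $\langle h_j\rangle$ are centered and uncorrelated, so

$$\operatorname{Var}[C]=\sum_j\lambda_j^2\,\mathbb E\langle h_j\rangle^2.\tag{A3}$$

Absorbing single-qubit Clifford operators shows that $\mathbb E\langle h_j\rangle^2$ depends only on $s(h_j)$.

## Appendix B: Proof of the optimal bound

Let $\rho_k$ be the state after $k$ blocks, and define

$$W_k(A)=\sum_{h:\,s(h)=A}\mathbb E\,[\operatorname{tr}(\rho_kh)]^2.$$

For the all-zero input, $W_0(A)=1$ for every $A$. Let the $k$-th block have support $s$. If $A\cap s=\varnothing$, then $W_k(A)=W_{k-1}(A)$. Otherwise Eq. (A1) gives, for any input,

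$$W_k(A)=\frac{3^{|A\cap s|}}{4^{|s|}-1}\sum_{\varnothing\ne T\subseteq s}W_{k-1}\big((A\setminus s)\cup T\big).\tag{B1}$$

Attach a number to each qubit, starting from $x_0(q)=1$. The $k$-th block leaves the numbers outside $s$ unchanged and sets

$$x_k(q)=\frac{3}{4^{|s|}-1}\Big[\prod_{i\in s}(1+x_{k-1}(i))-1\Big]\qquad(q\in s).\tag{B2}$$

These numbers stay in $[0,1]$, because $3(2^{|s|}-1)/(4^{|s|}-1)\le1$. Write $x(q)$ for the final values.

**Theorem S1.** *For every locally scrambled circuit,*

$$\operatorname{Var}[C]\ge\sum_j\lambda_j^2\prod_{q\in s(h_j)}\frac{x(q)}3.$$

*Proof.* We show by induction that $W_k(A)\ge\prod_{q\in A}x_k(q)$ for all $A$. Only the case $A\cap s\ne\varnothing$ needs an argument. Let $x'$ be the common value in Eq. (B2). Inserting the induction hypothesis into Eq. (B1) gives

$$W_k(A)\ge3^{|A\cap s|-1}x'\prod_{q\in A\setminus s}x_k(q)\ge(x')^{|A\cap s|}\prod_{q\in A\setminus s}x_k(q).$$

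At the end of the circuit, $\mathbb E\langle h_j\rangle^2=3^{-|A|}W(A)$ for $A=s(h_j)$. Now apply Eq. (A3). ∎

**Proof of Theorem 1.**

*The fixed point.* For $\chi=1$ we have $y_*=1$. For any $y\in[0,1]$, the recursion (2) is increasing in $p_{k-1}$, and $p_1(y)\le3/(2^\beta+1)<p_0$. Thus $p_k(y)$ decreases with $k$. Each $p_k$ has nonnegative coefficients, so it is convex and nondecreasing in $y$. For $\chi\ge2$, the convex function $p_{\chi-1}(y)-y$ equals $a^{\chi-1}>0$ at $0$ and is negative at $1$. It therefore has exactly one zero in $[0,1]$.

*The lower bound.* Abbreviate $p_k=p_k(y_*)$, so that $p_k\ge y_*$ for $k\le\chi-1$. We claim that a qubit which has met $k$ blocks carries a number at least $p_k$, and argue by induction along the circuit.

Suppose that a block of size $l\le\beta$ is the $k$-th block on $q$. Each of its other qubits has previously met at most $\chi-1$ blocks, and so carries at least $y_*$. The new number on $q$ is therefore at least

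$$\frac{3n_l}{4^l-1},\qquad n_l=(1+p_{k-1})(1+y_*)^{l-1}-1.$$

Since $y_*\le p_{k-1}\le n_l$ and $y_*\le1$, we have $n_{l+1}=(1+y_*)n_l+y_*\le3n_l$. The denominator grows by a factor greater than $3$ when $l$ increases by one. The ratio is thus smallest at $l=\beta$, where it equals $p_k$. This proves the claim. Hence $x(q)\ge p_\chi=3\kappa$ for every $q$, and Theorem S1 gives Eq. (4).

*Optimality.* We define circuits $\mathcal G_n$, each with a distinguished root qubit. The circuit $\mathcal G_0$ is a single fresh qubit. In $\mathcal G_{n+1}$, a fresh root passes through $\chi-1$ blocks of size $\beta$. The other $\beta-1$ inputs of each block are the roots of new copies of $\mathcal G_n$.

The inputs of every block come from disjoint, independent circuits. So $W$ factorizes over these inputs, and Eq. (B1) for a single output qubit reduces exactly to Eq. (B2). The root of $\mathcal G_n$ therefore has $W=y_n$, where $y_0=1$ and $y_{n+1}=p_{\chi-1}(y_n)$. This sequence is nonincreasing and converges to the unique fixed point $y_*$.

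Now pass each qubit of $s(H)$ through $\chi$ blocks of size $\beta$, all fed by roots of new copies of $\mathcal G_n$. No qubit meets more than $\chi$ blocks. Different qubits of $s(H)$ lie in disjoint, independent circuits, so

$$\operatorname{Var}[C]=\sum_j\lambda_j^2\left(\frac{p_\chi(y_n)}3\right)^{|s(h_j)|}\ \xrightarrow{\,n\to\infty\,}\ \sum_j\lambda_j^2\kappa^{|s(h_j)|}.$$

Taking all terms of weight $r$ shows that $\kappa^{r/2}$ is optimal.

*The size of $\kappa$.* Since $y_*\ge p_{\chi-1}(0)=a^{\chi-1}$, Eq. (3) gives $\kappa\ge\beta ay_*/3\ge\beta a^\chi/3>4^{-\chi\beta}$.

For the limit, put $u=a(1+y_*)^{\beta-1}$. Then $p_k=up_{k-1}+u-a$, so

$$y_*=u^{\chi-1}+(u-a)\frac{1-u^{\chi-1}}{1-u}.\tag{B3}$$

We have $u\le a2^{\beta-1}\le2/5$. By convexity, $u-a\le a(2^{\beta-1}-1)y_*\le y_*/5$. Equation (B3) then gives $y_*\le\frac32(2/5)^{\chi-1}$.

Consequently, as $\chi\to\infty$, we have $u^{\chi-1}\sim a^{\chi-1}$ and $u-a\sim(\beta-1)ay_*$. Substituting into Eq. (B3) gives $y_*\sim a^{\chi-1}(1-a)/(1-\beta a)$. Together with $\kappa\sim\beta ay_*/3$, this proves Eq. (5). ∎

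## Appendix C: Proof for general gates and shared parameters

With shared parameters, different Pauli paths interfere and cannot be bounded one at a time. Our starting point is instead the classical inequality $|f(g)|^2\le(\dim\mathcal F)\,\mathbb E|f|^2$, valid for $f$ in a translation-invariant space $\mathcal F$ of functions on a compact group. Lemma S2 is a vector-valued refinement, related to the Pimsner–Popa inequality [19].

Give operators the Hilbert–Schmidt inner product, and write $\mathcal A_U(O)=UOU^\dagger$. For a profile $m$, let

$$V_m\subseteq\bigotimes_c(\mathbb C^3)^{\otimes m_c}$$

consist of the tensors that are symmetric and traceless within each color. This is the irreducible representation of the group of rotation layers with spins $(m_c)$. Its dimension is $n_m=\prod_c(2m_c+1)$.

**Lemma S2.** *Let $\mathcal W$ be a space of operators that is invariant under rotation layers and isomorphic to $V_m$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Let $L$ be a stage with group $G$, let $R$ be an independent rotation layer, and put*

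$$\mathcal V=\operatorname{span}\{g^\dagger Og:\ g\in G,\ O\in\mathcal W\}.$$

*Then, for every operator $\omega$,*

$$\mathbb E\|\Pi\mathcal A_L\mathcal A_R\omega\|^2\ge\frac{n_m}{\dim\mathcal V}\|\Pi\omega\|^2,\qquad \mathbb E\|\Pi\mathcal A_L\omega\|^2\ge\frac{n_{\rm idle}}{\dim\mathcal V}\|\Pi\omega\|^2,$$

*where $n_{\rm idle}=\prod_{c\ \mathrm{idle}}(2m_c+1)$.*

*Proof.* We may assume $\|\Pi\omega\|=1$. The superoperator $M=\mathbb E\,\mathcal A_L^{-1}\Pi\mathcal A_L$ is positive semidefinite and has range $\mathcal V\supseteq\mathcal W$. By Haar invariance it commutes with $\mathcal A_g$ for every $g\in G$, and so does its pseudoinverse $M^+$. Hence

$$\operatorname{Tr}(\Pi M^+)=\operatorname{Tr}(MM^+)=\dim\mathcal V.\tag{C1}$$

Put $v=\mathcal A_R\omega$ and $w=\Pi v=\mathcal A_R\Pi\omega$. Then $w$ is a unit vector in the range of $M$. The Cauchy–Schwarz inequality gives

$$1=|\langle w,v\rangle|^2\le\langle w,M^+w\rangle\,\langle v,Mv\rangle.$$

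By Schur's lemma, $\mathbb E_R|w\rangle\langle w|=\Pi/n_m$. Equation (C1) then gives $\mathbb E_R\langle w,M^+w\rangle=\dim\mathcal V/n_m$. By Jensen's inequality,

$$\mathbb E\|\Pi\mathcal A_Lv\|^2=\mathbb E_R\langle v,Mv\rangle\ge\frac1{\mathbb E_R\langle w,M^+w\rangle}=\frac{n_m}{\dim\mathcal V}.$$

For the second inequality, let $R$ rotate only the idle colors. Then $\mathcal A_R$ commutes with $\mathcal A_L$ and with $\Pi$, so inserting it does not change the left side. Now $\mathbb E_R|w\rangle\langle w|$ is the tensor product of $I/n_{\rm idle}$ on the idle factors of $V_m$ and a density matrix on the other factors. It is therefore at most $\Pi/n_{\rm idle}$, and the same argument applies. ∎

For a qubit set $A$ with profile $m$, identify $\mathbb C^3$ with $\operatorname{span}\{X_q,Y_q,Z_q\}$ on each $q\in A$. This defines a rotation-equivariant map $\iota_A$ from tensors that are symmetric within each color to operators. By symmetry, it does not depend on the order of the qubits within a color. The next bound is independent of how many sets $A$ are involved.

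**Lemma S3.** *Let $\Phi=\sum_A\mu_A\iota_A$, where all the sets $A$ have profile $m$ and $\mu_A\in\mathbb C$. Put $\mathcal W=\Phi(V_m)$. For a stage with orbit dimensions at most $d$,*

$$\dim\mathcal V\le n_{\rm idle}\prod_{c\ \mathrm{active}}\binom{m_c+d-1}{m_c}.$$

*Proof.* Symmetric tensors are spanned by tensor powers. So $V_m$ lies in the span of the tensors

$$\zeta=x\otimes\bigotimes_{c\ \mathrm{active}}z_c^{\otimes m_c},$$

where $x$ belongs to the product of the idle factors of $V_m$ and $z_c\in\mathbb C^3$. For $g\in G$, let

$$\xi_c=\big(g^\dagger\,[z_c\cdot(X_q,Y_q,Z_q)]\,g\big)_{q\in c},$$

which lies in the space (7). Conjugation is multiplicative, so

$$g^\dagger\Phi(\zeta)g=\sum_A\mu_A\,\iota_{A_{\rm idle}}(x)\prod_{c\ \mathrm{active}}\ \prod_{q\in A\cap c}\xi_{c,q},$$

where $A_{\rm idle}$ is the idle part of $A$.

Fix an order of the factors. The right side is then a single operator-valued polynomial in $x$ and the $\xi_c$, whose coefficients do not depend on $g$. It is linear in $x$ and homogeneous of degree $m_c$ in the at most $d$ coordinates of $\xi_c$. All its values lie in the span of its coefficients. Counting monomials gives the bound. ∎

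We also need the elementary inequality

$$\binom{k+d-1}{k}\le(2k+1)(d/3)^k\qquad(k\ge0,\ d\ge9).\tag{C2}$$

It is an equality for $k=0,1$, and for $k=2$ it is equivalent to $d\ge9$. From $k=2$ to $k=3$, the two sides grow by the factors $(d+2)/3\le7d/15$. For $k\ge3$, the left side grows by $(k+d)/(k+1)\le(d+3)/4\le d/3$, while the right side grows by at least $d/3$.

**Proof of Theorem 2.** Put $\omega_0=\rho$ and $\omega_t=\mathcal A_{L_t}\mathcal A_{R_{t-1}}\omega_{t-1}$. Then $C=\operatorname{tr}(R_J\omega_JR_J^\dagger H)$.

Different spin components of $H$ give orthogonal functions of $R_J$, and components of nonzero spin give centered functions. The law of total variance therefore yields

$$\operatorname{Var}[C]\ge\sum_{m\ \mathrm{exposed}}\mathbb E\left|\operatorname{tr}(R_J\omega_JR_J^\dagger H_m)\right|^2.\tag{C3}$$

Fix an exposed profile $m$. The representation $(\mathbb C^3)^{\otimes k}$ contains spin $k$ exactly once and no higher spin. It contains lower spins only if $k\ge2$. A term of profile $m'\ne m$ can thus contribute to $H_m$ only if $m'$ hides $m$, which is excluded. Hence $H_m=\sum_A\iota_A(x_A)$, where the sets $A$ have profile $m$ and $x_A\in V_m$.

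Expand $x_A=\sum_i\mu_{A,i}e_i$ in an orthonormal basis of $V_m$, and put $\Phi_i=\sum_A\mu_{A,i}\iota_A$. Then $H_m=\sum_i\Phi_i(e_i)$. By Schur's lemma, $\Phi_i^\dagger\Phi_i=\gamma_iI$ on $V_m$ for some $\gamma_i\ge0$. Let $\Pi_i$ project onto $\Phi_i(V_m)$. For every state $\omega$, Schur orthogonality gives

$$\mathbb E_R\left|\operatorname{tr}(R\omega R^\dagger H_m)\right|^2=\frac1{n_m}\sum_{i,l}|\operatorname{tr}(\omega\Phi_i(e_l))|^2=\frac1{n_m}\sum_i\gamma_i\|\Pi_i\omega\|^2.\tag{C4}$$

For each $i$ with $\gamma_i>0$, Lemmas S2 and S3 and Eq. (C2) give

$$\mathbb E\left[\|\Pi_i\omega_t\|^2\,\middle|\,\omega_{t-1}\right]\ge\|\Pi_i\omega_{t-1}\|^2\prod_{c\ \text{active in stage }t}(3/d)^{m_c}.$$

Each color is active at most $\chi$ times, so

$$\mathbb E\|\Pi_i\omega_J\|^2\ge(3/d)^{\chi|m|}\|\Pi_i\rho\|^2.$$

Applying Eq. (C4) to $\omega_J$ and to $\rho$, and substituting into Eq. (C3), proves Eq. (8).

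If no term repeats a color, then $H_m$ is the sum of the terms of profile $m$. In that case $\sum_mv_m=\operatorname{Var}[C_{\rm rot}]$, and Eq. (9) follows.

If the earlier rotation layers are omitted, use the second inequality of Lemma S2 and $\binom{k+d-1}{k}\le d^k$ in the same argument.

For equality, give each qubit its own color and take all terms of weight $r$. Pass each qubit of $s(H)$ through $\chi$ Haar blocks, each with $\beta-1$ fresh maximally mixed partners. Rotation layers preserve $W(A)$, and every term of Eq. (B1) that contains a fresh partner vanishes. For $A\subseteq s(H)$, each block meeting $A$ therefore multiplies $W(A)$ by exactly $a$. Hence $\operatorname{Var}[C]=a^{r\chi}\operatorname{Var}[C_{\rm rot}]$. ∎

## Appendix D: Proof of the Gaussian law

As in Ref. [17], the last step is Stein's method for dependency graphs. The exact dependency graph may be complete here, so we first approximate each term by a function of few blocks.

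View the circuit as a directed graph whose vertices are blocks and whose edges are wires. For a set $\mathcal D$ of blocks, let $\partial\mathcal D$ be the number of wires leaving it, including circuit outputs. Each block has equally many inputs and outputs, so the same number of wires enter $\mathcal D$.

Call a block $B$ *$b$-close* to a qubit $q$ if some set $\mathcal D$ with $\partial\mathcal D\le b$ contains a directed path from $B$ to the last block on $q$. The following count is in the spirit of the counting of important separators [20].

**Lemma S4.** *A block is $b$-close to at most $b4^b$ qubits. At most $\chi b4^b$ blocks are $b$-close to a given qubit.*

*Proof.* Fix $B$ and a set $\mathcal D\ni B$ with $\partial\mathcal D\le b$. First discard the blocks that cannot be reached from $B$ inside $\mathcal D$. Every wire leaving the remaining set also leaves $\mathcal D$, so $\partial$ does not increase. Next, repeatedly add any block all of whose inputs come from the set. This does not increase $\partial$ either. The resulting set $\mathcal D'$ contains every directed path in $\mathcal D$ that starts at $B$.

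We can reconstruct $\mathcal D'$ by scanning the blocks after $B$ in time order. A block with no input from the set is outside it, and a block with all inputs from the set is inside it. For any other block, we record one bit. Such a block receives a wire leaving $\mathcal D'$ if it is outside, and a wire entering $\mathcal D'$ if it is inside. At most $2b$ bits are therefore recorded, and there are at most $4^b$ possible sets $\mathcal D'$.

Each set $\mathcal D'$ touches at most $b$ qubits, because every such qubit eventually leaves it. This proves the first claim.

For the second claim, reverse time and start from the last block on $q$. There are again at most $4^b$ sets. Each touches at most $b$ qubits and so contains at most $\chi b$ blocks. ∎

Fix an integer $k\ge1$ and put $b=r+k\beta$. Let $\mathcal B_j$ be the set of blocks that are $b$-close to some qubit of $s(h_j)$, and define

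$$f_j=\mathbb E\big[\langle h_j\rangle\,\big|\,\text{the blocks in }\mathcal B_j\big].$$

Then $|f_j|\le1$ and $\mathbb Ef_j=0$.

**Lemma S5.** *The errors $\langle h_j\rangle-f_j$ are pairwise orthogonal, and each has mean square at most $(4/5)^k$.*

*Proof.* Both claims involve at most two copies of each block, so we may take the blocks to be Haar random.

For $i\ne j$, choose a single-qubit Pauli operator $P_q$ that commutes with exactly one of $h_i$ and $h_j$. Multiplying the last block on $q$ on the left by $P_q$ preserves the product measure and commutes with the conditional expectations. It changes the sign of exactly one of the two errors. This proves orthogonality.

Now fix $j$ and put $A=s(h_j)$. Let $\mathbf U'$ be obtained from $\mathbf U$ by resampling the blocks outside $\mathcal B_j$. Then

$$\mathbb E(\langle h_j\rangle-f_j)^2=\mathbb E\langle h_j\rangle_{\mathbf U}^2-\mathbb E\langle h_j\rangle_{\mathbf U}\langle h_j\rangle_{\mathbf U'}.\tag{D1}$$

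The last block on each qubit of $A$ lies in $\mathcal B_j$, since $\beta\le b$. In both terms we may therefore replace $h_j\otimes h_j$ by its average over single-qubit Clifford operators,

$$3^{-|A|}\prod_{q\in A}(2S_{\{q\}}-I).$$

This is a combination of swaps $S_{T_0}$ with $T_0\subseteq A$, and the absolute values of its coefficients sum to one. It suffices to bound the difference in Eq. (D1) for each $S_{T_0}$.

Evolve $S_{T_0}$ backward using Eq. (A2). This expands the first term into weighted trajectories of sets $T$. Stop a trajectory just after its $k$-th branching, or when it reaches the input.

We claim that every block $B$ which meets the current set $T$ before the trajectory stops lies in $\mathcal B_j$. Call a processed block *kept* if its support was contained in $T$ just after it was processed. At any time, a qubit lies in $T$ exactly when its current wire enters a kept block or is an output wire of a qubit in $T_0$.

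Let $\mathcal D$ consist of $B$ and the blocks kept so far. Every block of $\mathcal D$ had an output in $T$ when it was reached. So $\mathcal D$ contains a directed path from $B$ to the last block on some qubit of $T_0$. A wire leaving $\mathcal D$ is either an output wire of $T_0$ or an output of a branching block. Hence $\partial\mathcal D\le r+k\beta=b$, which proves the claim.

Blocks that do not meet $T$ fix $S_T$, whether or not they are resampled. The two terms of Eq. (D1) therefore have identical expansions up to the stopping points.

Trajectories that reach the input with fewer than $k$ branchings cancel. The others have total weight at most $(4/5)^k$, by Eq. (A2). In either term, each of them contributes its weight times the expected overlap of two reduced density matrices, which lies in $[0,1]$. The difference is thus at most $(4/5)^k$ in absolute value. ∎

We use the following result [21, Section 3.2]. Suppose that centered variables $X_j$ with finite fourth moments have a dependency graph whose closed neighborhoods have size at most $Q$. If $F=\sum_jX_j$ has variance $\tau^2>0$, then

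$$\operatorname{dist}_W(F/\tau,\mathcal N(0,1))\le\frac{Q^2}{\tau^3}\sum_j\mathbb E|X_j|^3+\frac{3Q^{3/2}}{\tau^2}\Big(\sum_j\mathbb EX_j^4\Big)^{1/2}.\tag{D2}$$

**Proof of Theorem 3.** Normalize $\|\boldsymbol\lambda\|_2=1$. Set $X_j=\lambda_jf_j$ and $\nu^2=\operatorname{Var}[C]$. Theorem 1 gives $\nu\ge\kappa^{r/2}$, and Lemma S5 gives

$$\|C-F\|_{L^2}\le\epsilon\nu,\qquad \epsilon=(4/5)^{k/2}\kappa^{-r/2}.$$

Join $i$ and $j$ when $\mathcal B_i\cap\mathcal B_j\ne\varnothing$. Since the blocks are independent, this is a dependency graph for the $X_j$. By Lemma S4, we may take

$$Q=r\cdot\chi b4^b\cdot b4^b\cdot\Delta\le r\Delta\chi\,2^{6b}.$$

Suppose first that $\epsilon\le1/2$. Then $\tau\ge\nu/2$ and $\|C/\nu-F/\tau\|_{L^2}\le2\epsilon$. Also $\sum_j|\lambda_j|^3\le\eta$ and $\sum_j\lambda_j^4\le\eta^2$. Equation (D2) now yields

$$\operatorname{dist}_W(C/\nu,\mathcal N(0,1))\le4\epsilon+20\,Q^2\kappa^{-3r/2}\eta.\tag{D3}$$

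This also holds when $\epsilon>1/2$, because the distance between two centered laws of unit variance is at most $2$.

Finally, choose $k=1+\lfloor\log_2(1/\eta)/(13\beta)\rfloor$. Then

$$(4/5)^{k/2}\le\eta^{1/(100\beta)},\qquad Q^2\eta\le(r\Delta\chi)^2\,2^{12(r+\beta)}\,\eta^{1/13}.$$

Substituting these bounds into Eq. (D3) proves Eq. (11). ∎
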